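\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\keywords{CIR process, sharp large deviations, lower bounds, superefficiency, adaptation}
\subjclass[2020]{62M05, 60F10, 62F12}

\begin{document}

\title[Sharp lower bounds for the explosive CIR process]{Sharp lower bounds for the large deviations of drift estimators of the explosive Cox-Ingersoll-Ross process}
\author{Claude}
\date{Autonomous unpublished manuscript}

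\begin{abstract}
We study arbitrary estimators of the drift of an explosive Cox-Ingersoll-Ross process of dimension $\delta$. For a process started at zero, we find the exact trade-off between the exponents of the upper tail and the leading constant in the flat valley of the rate function. We also characterize the ways in which the jump of the rate function can be raised. For a positive starting point and positive thresholds, keeping the exponents of the maximum likelihood estimator without knowing $\delta$ costs nothing in the valley if $\delta\le 2$, and an explicit factor if $\delta>2$.
\end{abstract}

\maketitle

\section{Introduction}

Given a dimension $\delta>0$, a drift $b\in\dR$ and a Brownian motion $B$, let $X$ be the Cox-Ingersoll-Ross (CIR) process
\begin{equation}\label{CIR}
\dd X_t=(\delta+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad X_0=x\ge 0 .
\end{equation}
Its law is written $\dP_{\delta,b}$, or $\dP_b$ when $\delta$ is fixed. For $b>0$ it grows like $e^{bt}$ and is called explosive.

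An estimator is any family $(\theta_T)$ of real measurable functions of $(X_t)_{t\le T}$. When $\delta$ is known, the usual choice is the maximum likelihood estimator (MLE)
\begin{equation}\label{MLE}
\wh b_T^{\delta}=\frac{X_T-x-\delta T}{S_T},\qquad S_T=\int_0^TX_t\dd t .
\end{equation}
For $x=0$ and $b>0$, du Roy de Chaumaray \cite{dRdC} showed that it obeys a large deviation principle (LDP) with speed $T$ and rate function
\begin{equation}\label{I}
I_b(d)=\begin{cases}
-\delta(d-b)^2/(8d)&\text{if } d\le -b,\\
\delta b/2&\text{if } |d|<b,\\
0&\text{if } d=b,\\
\delta(2d-b)/2&\text{if } d>b.
\end{cases}
\end{equation}
Thus the MLE falls beyond a threshold $d\neq b$ with probability $e^{-TI_b(d)+o(T)}$. Sharp large deviations, the main subject of \cite{dRdC}, identify the factor hidden in the term $o(T)$. The function $I_b$ has three unusual features: a flat valley on $(-b,b)$, a linear branch on $(b,\infty)$ and a jump of size $\delta b/2$ at $b$.

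The same features appear for the explosive Ornstein-Uhlenbeck process, which corresponds to $\delta=1$; see Bercu, Coutin and Savy \cite{BCS} and Bercu and Richou \cite{BRi}. Sharp results without explosion are due to Bercu and Rouault \cite{BRo} and Zani \cite{Z}. These papers deal with the MLE. Lower bounds for arbitrary estimators go back to Bahadur \cite{Ba} and were developed by Kester and Kallenberg \cite{KK} and by Puhalskii and Spokoiny \cite{PS}. Closest to our setting, Gapeev and K\"uchler \cite{GK} and Zhao and Liu \cite{ZL} obtain exponential rates for the errors of tests in Ornstein-Uhlenbeck and CIR models. Bounds on exponents cannot distinguish two estimators which share the same valley.

We ask here how much of \eqref{I}, and of the leading factor in the valley, can be improved by changing the estimator. For $x=0$, we prove that the \emph{exponents} of an estimator at other drifts, possibly negative ones, impose a lower bound on its \emph{leading factor} in the valley. The MLE attains this bound, and so does an infinite-dimensional family of explicit estimators. In particular the linear branch can be lifted to $+\infty$ without lowering any exponent, and we compute what this costs in the valley. The jump is more rigid. It can exceed $\delta b/2$ only at countably many drifts, and the possible excesses are characterized by a packing condition.

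Finally, $\delta$ is taken to be known in \cite{dRdC} because it has no consistent estimator, by a theorem of Overbeck \cite{Ov}. For $x>0$ and positive thresholds, we construct an estimator which does not use $\delta$ and keeps the exponents of the MLE. It has the smallest leading factor in the valley among all such estimators. This factor equals that of the MLE if and only if $\delta\le2$.

The results are stated in Section 2 and proved in Section 3, up to four lemmas which are established in Section 4.

\section{Main results}

We take $x=0$ and $\delta$ known, except in Theorem \ref{ADAPT}. For $b>0$, $a\in\dR$ and $z\ge0$, set
$$
K(b,a)=\frac{\delta(a+b)^2}{8b},\qquad
G_T(b,z)=\frac{z^{\delta/2}}{\Gamma(1+\delta/2)}\,e^{-\delta bT/2},
$$
and, if $a\ne b$,
$$
\kappa(b,a)=\frac{4b^2}{(b-a)^2},\qquad
\sigma(b,a)=\frac{\sqrt\delta\,|b^2-a^2|}{4b^{3/2}} .
$$
We begin with the best possible test between two drifts. Events depend on the path up to time $T$, and limits are taken as $T\to\infty$.

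\begin{thm}\label{NP}
Let $b>0$ and $a\ne b$. Write $K,\kappa,\sigma$ for the values at $(b,a)$ and
$$\beta_T(u)=\inf\left\{\dP_b(A)\ :\ \dP_a(A^c)\le e^{-TK-u}\right\}.$$
\begin{enumerate}[label=(\roman*)]
\item If $u_T\to\infty$, $\sigma\sqrt T=o(u_T)$ and $u_T=o(e^{bT})$, then
$$\beta_T(u_T)\sim G_T(b,\kappa u_T).$$
\item If $a\neq-b$ and $u_T/\sqrt T\to u\in\dR$, then, with $N$ a standard normal variable,
$$\beta_T(u_T)\sim \dE\big[(u+\sigma N)_+^{\delta/2}\big]\,G_T(b,\kappa\sqrt T).$$
\end{enumerate}
\end{thm}

It follows that a single exponent of the MLE already forces its sharp behavior in the valley. Denote
$$c_0(b,d)=\frac{\delta b\,(b+d)}{2(b-d)} .$$

\begin{cor}\label{COR}
Let $b>0$ and let $(\theta_T)$ be any estimator.
\begin{enumerate}[label=(\roman*)]
\item If $|d|<b$ and $\dP_{2d-b}(\theta_T>d)\le e^{-\delta bT/2+o(T)}$, then
$$\dP_b(\theta_T\le d)\ge(1+o(1))\,G_T\big(b,c_0(b,d)T\big).$$
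\item If $\dP_{-3b}(\theta_T>-b)\le e^{-\delta bT/2+o(\sqrt T)}$, then
$$\dP_b(\theta_T\le -b)\ge(1+o(1))\,\frac{(\delta bT/8)^{\delta/4}}{2\,\Gamma(1+\delta/4)}\,e^{-\delta bT/2}.$$
\end{enumerate}
The MLE satisfies both assumptions and attains both bounds.
\end{cor}

\begin{rem}
The arXiv version of \cite[Theorem 2.2 (iii), (iv)]{dRdC} displays the smaller powers $T^{\delta/2-1}$ and $T^{\delta/4-1/2}$, as does that of \cite[Theorem 3.3 c), d)]{BCS} for $\delta=1$. These formulas need to be corrected. The first is already incompatible, by monotonicity in $d$, with the order $T^{\delta/2}$ given there for $d=0$. We do not use them.
\end{rem}

We now show that the bounds of Theorem \ref{NP} can be reached at all drifts and thresholds at once. A \emph{profile} is a continuous function $c$ on $\{(b,d):b>0,\ -b\le d<b\}$ which is strictly increasing in $d$ and satisfies $c(b,-b)=0$. We put $c(b,d)=0$ for $d<-b$. A \emph{speed} is either $v_T=T$, in which case we set $\tau=1$, or a function with $v_T/T\to\infty$ and $\log v_T=o(T)$, in which case $\tau=0$. Let
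\begin{equation}\label{M}
M_T=\frac{X_T-x+\delta T}{S_T},\qquad
\theta_T^c=\sup\Big\{d\in[-M_T,M_T)\ :\ c(M_T,d)\le\frac{M_TX_T}{2v_T}\Big\},
\end{equation}
and, for real numbers $a<d$,
$$
\rho_c(a,d)=\inf_{b>\max(d,0)}\Big\{\tau K(b,a)+\frac{c(b,d)}{\kappa(b,a)}\Big\}.
$$

\begin{thm}\label{FRONT}
For any profile and any speed, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For all $|d|<b$, $\ \dP_b(\theta^c_T\le d)\sim G_T(b,c(b,d)v_T)$.
\item For all $a<d$, $\ \lim v_T^{-1}\log\dP_a(\theta_T^c>d)=-\rho_c(a,d)$.
\item If an estimator satisfies $\dP_b(\theta_T\le d)\le(1+o(1))G_T(b,c(b,d)v_T)$ for all $|d|<b$, then for all $a<d$,
$$\liminf v_T^{-1}\log\dP_a(\theta_T>d)\ge-\rho_c(a,d).$$
\item For all $a\in\dR$, $\theta_T^c\to a$ in $\dP_a$-probability, and for all $d<-|a|$,
$$\limsup T^{-1}\log\dP_a(\theta_T^c\le d)\le\frac{\delta(d-a)^2}{8d}.$$
\end{enumerate}
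\end{thm}

\begin{rem}
The profile $c_0$ gives
$$\theta_T^{c_0}=\frac{X_T+\delta T}{S_T}\cdot\frac{X_T-\delta v_T}{X_T+\delta v_T},$$
which is the MLE when $v_T=T$. When $\tau=0$, we have $\rho_{c_0}(a,d)\ge\delta(d-a)/2$ for $d\ge0$. The linear branch of \eqref{I} is then replaced by $+\infty$ and no other exponent decreases. In exchange, the probabilities in the valley are multiplied by $(v_T/T)^{\delta/2}$.
\end{rem}

We turn to the jump, which we define for an arbitrary estimator by
$$
j_\theta(b)=\lim_{\eps\downarrow0}\ \liminf_{T\to\infty}\ -\frac1T\log\dP_b(|\theta_T-b|>\eps).
$$
If $(\theta_T)$ is consistent at $-b$, Theorem \ref{NP}(i) with $a=-b$ gives $e^{\delta bT/2}\dP_b(\theta_T\le0)\to\infty$, so that $j_\theta(b)\le\delta b/2$. This is a refinement of Bahadur's bound. If the drift is known to be positive, consistency at $-b$ is no longer required and the answer is as follows.

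\begin{thm}\label{JUMP}
Let $\phi:(0,\infty)\to[0,\infty]$ be any function. Let $J_b$ be the open interval $(be^{-\phi(b)},be^{\phi(b)})$, which is empty if $\phi(b)=0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The intervals $J_b$, $b>0$, are pairwise disjoint.
\item Some estimator satisfies $j_\theta(b)=\frac{\delta b}{2}\cosh^2\big(\phi(b)/2\big)$ for all $b>0$.
\item Some estimator satisfies $j_\theta(b)\ge\frac{\delta b}{2}\cosh^2\big(\phi(b)/2\big)$ whenever $\phi(b)>0$.
\end{enumerate}
In particular, for every estimator, the set $\{b>0:j_\theta(b)>\delta b/2\}$ consists of isolated points and is at most countable.
\end{thm}

Our last result concerns an unknown dimension. A path which starts at zero determines $\delta$ (see Section \ref{S:ADAPT}), so we take $x>0$. We call an estimator \emph{adaptive} if it does not depend on $\delta$ and if, for all $\delta>0$, all $d>0$ and all real $a<d$,
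\begin{equation}\label{adapt}
\limsup T^{-1}\log\dP_{\delta,a}(\theta_T>d)\le-\frac{\delta(2d-a)}2 .
\end{equation}
For $0<d<b$, denote
$$
c_*(\delta,b,d)=\max_{0\le t\le1}\Big\{\frac{4\delta b^2}{b-d}\,t(1-t)+\frac{(\delta-2)_+\,b}{2}\,(3-4t)^2\Big\}-\frac{\delta b}2 .
$$

\begin{thm}\label{ADAPT}
Let $x>0$.
\begin{enumerate}[label=(\roman*)]
\item For each $\delta>0$, the MLE $\wh b^\delta_T$ satisfies \eqref{adapt} for this value of $\delta$, and for $0<d<b$,
$$\dP_{\delta,b}(\wh b_T^\delta\le d)\sim e^{-bx/2}\,G_T\big(b,c_0(b,d)T\big).$$
\item Every adaptive estimator satisfies, for all $\delta>0$ and $0<d<b$,
$$\dP_{\delta,b}(\theta_T\le d)\ge(1+o(1))\,e^{-bx/2}\,G_T\big(b,c_*(\delta,b,d)T\big).$$
\item One adaptive estimator attains the bound (ii) for all $\delta>0$ and $0<d<b$.
\end{enumerate}
\end{thm}

\begin{rem}
The price of adaptation is therefore the factor $(c_*/c_0)^{\delta/2}$. We have $c_*=c_0$ if $\delta\le2$, while $t=1/2$ gives $c_*\ge c_0+(\delta-2)b/2$ if $\delta>2$. For instance, if $\delta=4$ and $d=b/2$, then $c_0=6b$, $c_*=8b$ and the factor is $16/9$.
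\end{rem}

\section{Proof of the main results}

Throughout, $\nu=\delta/2$ and $T$ is large enough. The letters $C$ and $\eta$ denote positive constants which do not depend on $T$ and may change from line to line.

\subsection{Likelihood ratios}

In this subsection $x\ge0$ is arbitrary. We use two classical facts, for which we refer to \cite{PY} and \cite[Chapter XI]{RY}. First, for $b>0$ and $L=(e^{bT}-1)/b$, the variable $X_T/(2L)$ has under $\dP_b$ a Gamma law of shape $\nu+n$ and scale one, where $n$ is Poisson with mean $xe^{bT}/(2L)$. As $e^{bT}/L\le b+1/T$, we get for all $b>0$, $z>0$ and $T\ge1$
\begin{equation}\label{small}
\dP_b(X_T\le z)\le\frac{((b+1)z/2)^\nu}{\Gamma(1+\nu)}\,e^{-\nu bT}.
\end{equation}
Moreover, for $0<z_T=o(e^{bT})$ only the term $n=0$ matters, so that
\begin{equation}\label{gamma}
\dP_b(bX_T/2\le z_T)\sim e^{-bx/2}\,G_T(b,z_T).
\end{equation}
Second, the laws $\dP_a$ and $\dP_b$ on $[0,T]$ are equivalent for all real $a$ and $b$, with
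\begin{equation}\label{LR}
\log\frac{\dd\dP_b}{\dd\dP_a}=\frac{b-a}4(X_T-x-\delta T)-\frac{b^2-a^2}8S_T=W_T(a)-W_T(b).
\end{equation}
Here, with $M_T>0$ given by \eqref{M},
\begin{equation}\label{W}
W_T(a)=\nu aT+\frac{S_T}{8}(M_T-a)^2=TK(M_T,a)+(X_T-x)\frac{(M_T-a)^2}{8M_T}.
\end{equation}
The last equality comes from $K(m,a)=\nu a+\delta(m-a)^2/(8m)$. For $\delta=1$ and $x=0$, $W_T(a)/T$ is the expression which appears in the joint rate functions of \cite{BRi}. We need an upper bound which is valid at every level.

\begin{lem}\label{KEY}
For $a\in\dR$ and $\eps>0$, there is a constant $C$ such that, for $T$ large enough and all $w\ge0$,
$$\dP_a\big(W_T(a)\ge w,\ |M_T-a|\ge\eps\big)\le C(w+T)^Ce^{-w}.$$
\end{lem}

\begin{proof}
It is postponed to Section 4.1.
\end{proof}

The function $(m-a)^2/m$ is bounded away from zero on $\{m>0:|m-a|\ge\eps\}$. Hence \eqref{W} and Lemma \ref{KEY} give, for $b>0$, $a\in\dR$ and $\eps>0$,
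\begin{equation}\label{conc}
\dP_b(|M_T-b|\ge\eps)\le e^{-(\nu b+\eta)T},\qquad
\dP_a(|M_T-a|\ge\eps,\ X_T>T^2)\le e^{-\eta T^2}.
\end{equation}
If $x=0$ and $a\le0$, the inequality $|M_T+a|\ge\eps$ implies $|M_T-a|\ge\eps$ and $K(M_T,a)\ge\eta$. So Lemma \ref{KEY} also shows that, for $x=0$ and every real $a$,
\begin{equation}\label{LLN}
M_T\to|a|\quad\text{in $\dP_a$-probability.}
\end{equation}

\begin{lem}\label{LMLE}
If $a<d$ and $a\le2d$, then $\dP_a(\wh b_T^\delta>d)\le T^Ce^{-\nu(2d-a)T}$. If $|d|<b$, then $\dP_b(\wh b_T^\delta\le d)\sim e^{-bx/2}G_T(b,c_0(b,d)T)$.
\end{lem}

\begin{proof}
If $\wh b_T^\delta>d$, then $M_T-a>(d-a)+2\delta T/S_T$. Thus $S_T(M_T-a)^2\ge8\delta(d-a)T$, that is $W_T(a)\ge\nu(2d-a)T$, and Lemma \ref{KEY} applies. Next,
$$\{\wh b_T^\delta\le d\}=\{(X_T-x)(M_T-d)\le\delta T(M_T+d)\}.$$
By \eqref{conc} we may restrict this event to $\{|M_T-b|<\eps\}$. There it lies between the two events $\{bX_T/2\le(c_0(b,d)\pm\eps')T\}$, where $\eps'\to0$ as $\eps\to0$. We conclude with \eqref{gamma}.
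\end{proof}

\subsection{Proof of Theorem \ref{NP} and Corollary \ref{COR}}

Set
$$R_T=\log\frac{\dd\dP_b}{\dd\dP_a}+\nu bT-TK .$$

\begin{lem}\label{LR2}
In cases (i) and (ii) of Theorem \ref{NP}, $\dP_b(R_T\le u_T)$ has the equivalent announced for $\beta_T(u_T)$. Furthermore, for $T$ large enough and all $u\in\dR$,
\begin{equation}\label{Rbound}
\dP_b(R_T\le u)\le C\,(u_++\sigma\sqrt T)^\nu e^{-\nu bT}.
\end{equation}
\end{lem}

\begin{proof}
It is postponed to Section 4.2.
\end{proof}

If $\dP_a(A^c)\le e^{-TK-u_T}$, then
$$\dP_b(A^c\cap\{R_T\le u_T\})\le e^{u_T+TK-\nu bT}\,\dP_a(A^c)\le e^{-\nu bT}.$$
Hence $\beta_T(u_T)\ge\dP_b(R_T\le u_T)-e^{-\nu bT}$, and the last term is of smaller order by Lemma \ref{LR2}.

Conversely, let $r_T=(u_T)_++\sigma\sqrt T$, which tends to infinity. Let $u'_T=u_T+\sqrt{r_T}$ and $A=\{R_T\le u_T'\}$. By \eqref{Rbound},
$$
\dP_a(A^c)=e^{\nu bT-TK}\,\dE_b\big[e^{-R_T};A^c\big]
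\le e^{\nu bT-TK}\int_{u_T'}^\infty e^{-u}\,\dP_b(R_T\le u)\dd u
\le Cr_T^\nu\,e^{-TK-u_T'}.
$$
This is at most $e^{-TK-u_T}$, so $\beta_T(u_T)\le\dP_b(R_T\le u_T')$. Lemma \ref{LR2} gives the same equivalent for $u_T'$ as for $u_T$, which proves Theorem \ref{NP}.

For the corollary, take $A=\{\theta_T\le d\}$ and $a=2d-b$. If $|d|<b$, the assumption holds with $u_T=(\nu b-K)T+o(T)$, where
$$\nu b-K=\frac{\nu(b^2-d^2)}{b},\qquad\kappa=\frac{b^2}{(b-d)^2}.$$
Thus $\kappa u_T\sim c_0(b,d)T$. If $d=-b$, then $K=\nu b$, $u_T=o(\sqrt T)$ and $\kappa\sigma=\sqrt{\delta b}/2$, and we use
$$\frac{\dE[N_+^\nu]}{\Gamma(1+\nu)}=\frac{2^{-\nu/2-1}}{\Gamma(1+\nu/2)}.$$
The claims on the MLE follow from Lemma \ref{LMLE} and, for $d=-b$, from Lemma \ref{LR2}, since then $\{\wh b_T^\delta\le-b\}=\{R_T\le0\}$. \qed

\subsection{Proof of Theorem \ref{FRONT}}

(i) If $M_T>|d|$, then $\theta_T^c\le d$ is equivalent to $M_TX_T/2\le c(M_T,d)v_T$. As $c$ is continuous, \eqref{conc} and \eqref{gamma} give the result exactly as in Lemma \ref{LMLE}.

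(iii) Suppose that $\dP_a(\theta_T>d)\le e^{-\rho v_T}$ along a sequence of times tending to infinity, with $\rho>\rho_c(a,d)$. Choose $b>\max(d,0)$ such that $\kappa(\rho-\tau K)>c(b,d)$, where $\kappa$ and $K$ are taken at $(b,a)$. By continuity, there is $d'\ge d$ in $(-b,b)$ with $\kappa(\rho-\tau K)>c(b,d')$. Apply Theorem \ref{NP}(i) with $u_T=\rho v_T-TK\sim(\rho-\tau K)v_T$. Along the sequence,
$$\dP_b(\theta_T\le d')\ge\dP_b(\theta_T\le d)\ge(1+o(1))\,G_T\big(b,\kappa(\rho-\tau K)v_T\big),$$
which contradicts the assumption at $(b,d')$.

(ii) The lower bound follows from (i) and (iii). If $\theta_T^c>d$, then $M_T>\max(d,0)$ and $M_TX_T/2\ge c(M_T,d)v_T$. Therefore $M_T-a\ge d-a$ and, by \eqref{W},
$$W_T(a)=TK(M_T,a)+\frac{M_TX_T}{2\kappa(M_T,a)}\ge v_T\,\rho_c(a,d).$$
Lemma \ref{KEY} gives the upper bound.

(iv) If $\theta_T^c\le d<-|a|$, then $M_T\ge|d|$. As $K(\cdot,a)$ increases on $(|a|,\infty)$, we get $W_T(a)\ge TK(|d|,a)$, and Lemma \ref{KEY} gives the stated bound. For $a\ge0$, consistency follows from $|\theta_T^c|\le M_T$, \eqref{LLN} and (i). For $a<0$, we have $\dE_a[X_T]\le\delta/|a|$. Hence $M_TX_T/v_T\to0$ and $M_T\to|a|$ in probability. Since $c(|a|,d)>0$ for $a<d<|a|$, this forces $\theta^c_T\to a$. \qed

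\subsection{Proof of Theorem \ref{JUMP}}

The intervals $J_b$ enter through the identity
\begin{equation}\label{cosh}
K(be^t,b)=\nu b\cosh^2(t/2),\qquad t\in\dR.
\end{equation}
Let $m>0$ and $b>0$. Under $\dP_{-m}$, the variables $X_T$ are tight and $M_T\to m$. So \eqref{LR} and \eqref{W} show that $T^{-1}\log(\dd\dP_{-m}/\dd\dP_b)\to K(m,b)$ in probability. As in Bahadur's argument \cite{Ba}, it follows that for $\rho>K(m,b)$, $T$ large enough and every event $A$,
\begin{equation}\label{stein}
\dP_{-m}(A)\ge1/2\quad\Longrightarrow\quad\dP_b(A)\ge e^{-\rho T}/4 .
\end{equation}

Clearly (ii) implies (iii). Assume (iii), and suppose that $m\in J_{b_1}\cap J_{b_2}$ with $b_1\neq b_2$. By \eqref{cosh}, $K(m,b_i)<j_\theta(b_i)$ for $i=1,2$. Let $A_i=\{|\theta_T-b_i|>|b_1-b_2|/3\}$. By \eqref{stein}, both $A_1$ and $A_2$ have $\dP_{-m}$-probability less than $1/2$ for $T$ large. But their union is the whole space. This proves (i).

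Assume (i). Only countably many $J_b$ are nonempty. We may thus define a Borel function $g$ by $g(m)=b$ if $m\in J_b$, and $g(m)=m$ if $m$ lies in none of the intervals. In the spirit of Hodges' superefficient estimator (see \cite{V}, which also proves a countability theorem for regular models), let
$$\theta_T=g(M_T)\ \text{ if } X_T\le T^2,\qquad \theta_T=M_T\ \text{ otherwise.}$$
Fix $b>0$ and $\eps>0$. By \eqref{conc}, the event $\{|\theta_T-b|>\eps,\ X_T>T^2\}$ has $\dP_b$-probability at most $e^{-\eta T^2}$. If $\phi(b)=0$, we bound $\dP_b(X_T\le T^2)$ by \eqref{small}. If $\phi(b)>0$, an error on $\{X_T\le T^2\}$ requires $M_T\notin J_b$. This is impossible if $\phi(b)=\infty$. Otherwise it keeps $M_T$ away from $b$ and gives $W_T(b)\ge T\nu b\cosh^2(\phi(b)/2)$, so that Lemma \ref{KEY} applies. In all cases, $j_\theta(b)\ge\nu b\cosh^2(\phi(b)/2)$.

For the reverse inequality, assume $\phi(b)<\infty$ and take $m>m'>be^{\phi(b)}$. We claim that $g$ stays away from $b$ on $(m',\infty)$. Indeed, let $y>m'$ belong to some $J_{b'}$, so that $b'\ne b$. At most one such interval contains $b$. For any other one, the left endpoint is at least $b$, and as $b'$ is the geometric mean of the endpoints, $b'\ge\sqrt{bm'}$. The claim follows. Hence $\{M_T>m'\}\subset\{|\theta_T-b|>\eps\}$ for $\eps$ small, and \eqref{LLN} and \eqref{stein} give $j_\theta(b)\le K(m,b)$. Letting $m$ decrease to $be^{\phi(b)}$ proves (ii).

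The last assertion follows by choosing $\phi$ so that equality holds in (iii) when $j_\theta(b)>\nu b$, and $\phi(b)=0$ elsewhere. \qed

\subsection{Proof of Theorem \ref{ADAPT}}\label{S:ADAPT}

Part (i) is contained in Lemma \ref{LMLE}. Let $\Omega_T$ be the event that $X$ does not vanish on $[0,T]$. It has probability one when $\delta\ge2$. On $\Omega_T$, set $\Sigma_T=\int_0^TX_t^{-1}\dd t$ and
\begin{equation}\label{ell}
\ell_T(\delta,b)=\frac\delta4\log\frac{X_T}x-\frac{(\delta-2)^2}8\Sigma_T+\frac b4(X_T-x-\delta T)-\frac{b^2}8S_T .
\end{equation}
Apply Girsanov's theorem up to the exit times of compact subsets of $(0,\infty)$, and It\^o's formula to $\log X$. The restrictions of the laws $\dP_{\delta,b}$ to $\Omega_T$ are then seen to be equivalent, with
$$\log\frac{\dd\dP_{\delta,b}}{\dd\dP_{\delta',a}}=\ell_T(\delta,b)-\ell_T(\delta',a).$$
When $\delta'=\delta$, this difference is \eqref{LR} and makes sense on the whole space.

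Fix $\delta>0$ and $0<d<b$. We call events \emph{negligible} if their $\dP_{\delta,b}$-probability is $o(T^\nu e^{-\nu bT})$. By \eqref{small}, $\{X_T<1\}$ is negligible. Let $H_T=\Omega_T\cap\{1\le X_T\le T^2\}$.

\begin{lem}\label{SIG}
If $\delta<2$, then $H_T$ is negligible. If $\delta\ge2$, then for every $\eps>0$ the event $H_T\cap\{|T/\Sigma_T-(\delta-2)/b|\ge\eps\}$ is negligible.
\end{lem}

Let $Z_T=bX_T/(2T)$ and, for $\delta'>0$ and $a<d$,
$$\Delta_T(\delta',a)=\ell_T(\delta,b)-\ell_T(\delta',a)+\nu bT-\frac{\delta'(2d-a)}{2}T .$$

\begin{lem}\label{DEL}
Let $c_*=c_*(\delta,b,d)$ and $0<\eps<c_*$. There exist $\eta>0$, $a_0<d$ and $\delta_0$, with $\delta_0=\delta$ if $\delta\le2$ and $\delta_0>2$ otherwise, such that the following holds outside a negligible event.
\begin{enumerate}[label=(\alph*)]
\item If $Z_T\le c_*-\eps$, then $\Delta_T(\delta_0,a_0)\le-\eta T$.
\item If $\delta\ge2$, $Z_T\ge c_*+\eps$ and $X_T\le T^2$, then $\Delta_T(\delta',a)\ge\eta T$ for all $\delta'>0$ and $a<d$.
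\end{enumerate}
\end{lem}

\begin{proof}
These two lemmas are proved in Sections 4.3 and 4.4.
\end{proof}

\emph{Lower bound.} The laws $\dP_{\delta,b}$ and $\dP_{\delta_0,a_0}$ are equivalent on $[0,T]$. For an adaptive estimator, \eqref{adapt} gives
$$
\dP_{\delta,b}\big(\theta_T>d,\ \Delta_T(\delta_0,a_0)\le-\eta T\big)
\le e^{-\eta T-\nu bT+\delta_0(2d-a_0)T/2}\,\dP_{\delta_0,a_0}(\theta_T>d)
\le e^{-\nu bT-\eta T/2}.
$$
By Lemma \ref{DEL}(a), the event $\{Z_T\le c_*-\eps,\ \theta_T>d\}$ is therefore negligible. Using \eqref{gamma} and letting $\eps\to0$, we obtain (ii).

\emph{Construction of the estimator.} We first note that a visit to zero reveals $\delta$. For the process with drift $0$ started at $0$, $(e^uX_{e^{-u}})_{u\ge0}$ is stationary by scaling, ergodic by Blumenthal's zero-one law, and has mean $\delta$. Let $\zeta$ be the hitting time of zero, which differs from $T$ almost surely. The ergodic theorem, the equivalence \eqref{LR} and the strong Markov property show that, for any drift,
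$$\wt\delta:=\lim_{n\to\infty}\frac1n\int_n^{2n}e^uX_{\zeta+e^{-u}}\dd u=\delta\qquad\text{a.s. on }\Omega_T^c .$$

On $\Omega_T$ we invert a mixture version of Hoeffding's universal test \cite{H}. Let $\pi_1$ be the average of the Dirac mass at $2$ and the law with density $e^{2-y}$ on $(2,\infty)$. Let $\pi$ be the product of $\pi_1$ and the standard exponential law, and consider the probability measure
$$\dQ_T=\int\dP_{y,s}(\,\cdot\mid X_T\le T^2)\,\pi(\mathrm{d}y,\mathrm{d}s).$$
On $\Omega_T\cap\{X_T\le T^2\}$, its log-density with respect to $\dP_{\delta',a}$ is the almost surely finite variable
\begin{equation}\label{V}
V_T(\delta',a)=\log\int\frac{e^{\ell_T(y,s)}}{\dP_{y,s}(X_T\le T^2)}\,\pi(\mathrm{d}y,\mathrm{d}s)-\ell_T(\delta',a).
\end{equation}
Let $\mathcal D_T$ be the set of $d>0$ for which $V_T(\delta',a)<\delta'(2d-a)T/2$ for some $\delta'>0$ and some $a<d$. It is a half-line, and rational values of $\delta'$ and $a$ suffice to define it. We set
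$$
\theta_T^*=\begin{cases}
(X_T-x-\wt\delta\,T)/S_T&\text{on }\Omega_T^c,\\
X_T/S_T&\text{on }\Omega_T\cap\{X_T>T^2\},\\
\inf\mathcal D_T&\text{on }\Omega_T\cap\{X_T\le T^2\},
\end{cases}
$$
and $\theta^*_T=0$ on the null set where this is undefined.

\emph{Adaptivity.} We bound $\dP_{\delta',a}(\theta_T^*>d)$, for $d>0$ and $a<d$, on each of the three sets. On the first one, $\theta_T^*$ is the MLE and Lemma \ref{LMLE} applies. On the second one, $\theta_T^*\le M_T$, where $M_T$ is computed with $\delta'$, and \eqref{conc} applies. On the third one, $\theta_T^*>d$ implies $V_T(\delta',a)\ge\delta'(2d-a)T/2$. This has probability at most $e^{-\delta'(2d-a)T/2}$ by Markov's inequality.

\emph{Upper bound.} We return to $\dP_{\delta,b}$ with $0<d<b$. On the second set, $\theta_T^*\ge M_T/(1+\delta/T)$, so its contribution to $\{\theta_T^*\le d\}$ is negligible by \eqref{conc}. If $\delta<2$, the third set is negligible by Lemma \ref{SIG}, and (iii) follows from (i) since $c_*=c_0$.

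Let $\delta\ge2$. In \eqref{V}, restrict the integral to
$$\max(2,\delta-T^{-2})\le y\le\delta,\qquad b-T^{-2}\le s\le b .$$
This set has $\pi$-measure at least $\eta T^{-4}$. On it, $\dP_{y,s}(X_T\le T^2)\le T^Ce^{-\nu bT}$ by \eqref{small}. Moreover $\ell_T(y,s)\ge\ell_T(\delta,b)-C$ on $H_T$, because the terms of \eqref{ell} in $\Sigma_T$ and $S_T$ can only increase and the others change by a bounded amount. Hence $V_T(\delta,b)\ge\nu bT-C\log T$ on $H_T$, that is
$$V_T(\delta',a)\ge\ell_T(\delta,b)-\ell_T(\delta',a)+\nu bT-C\log T\qquad\text{for all }\delta',a .$$
Now apply Lemma \ref{DEL}(b) with a threshold $d'\in(d,b)$. On $H_T$ and outside a negligible event, $Z_T\ge c_*(\delta,b,d')+\eps$ implies $d'\notin\mathcal D_T$, and thus $\theta_T^*\ge d'>d$. Consequently,
$$\dP_{\delta,b}(\theta_T^*\le d)\le\dP_{\delta,b}\big(Z_T\le c_*(\delta,b,d')+\eps\big)+o(T^\nu e^{-\nu bT}).$$
We conclude with \eqref{gamma}, letting $d'\to d$ and $\eps\to0$. \qed

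\section{Proof of technical lemmas}

\subsection{Proof of Lemma \ref{KEY}}

Take $T\ge1$ with $\delta T-x\ge1$, so that $M_TS_T\ge\max(1,X_T)$. For an integer $n\ge0$, let $q=w+n+T$ and
$$E_n=\{w+n\le W_T(a)<w+n+1,\ |M_T-a|\ge\eps\}.$$
The constants below do not depend on $w$ or $n$. On $E_n$, \eqref{W} gives $S_T(M_T-a)^2\le Cq$, hence $S_T\le Cq$. As $S_T\ge1/M_T$, we also have $(M_T-a)^2/M_T\le Cq$. Therefore $M_T\le Cq$ and $X_T\le Cq^2$.

For $s\in[M_T,M_T+1/q]$, we get $W_T(s)-\nu sT\le S_T/(8q^2)\le C$. Thus, on $E_n$,
$$1\le Cq\,e^{-w-n}\int_0^{Cq}e^{\nu sT}\,e^{W_T(a)-W_T(s)}\dd s .$$
We integrate over $E_n$ with respect to $\dP_a$, and use \eqref{LR} and \eqref{small}:
$$\dP_a(E_n)\le Cq\,e^{-w-n}\int_0^{Cq}e^{\nu sT}\,\dP_s(X_T\le Cq^2)\dd s\le Cq^{2+3\nu}e^{-w-n}.$$
Since $q\le(w+T)(1+n)$, summing over $n$ completes the proof. \qed

\subsection{Proof of Lemma \ref{LR2}}

Let $D_T=S_T-(X_T+\delta T)/b$. By \eqref{LR},
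\begin{equation}\label{Rdec}
R_T=\alpha X_T-\gamma D_T,\qquad \alpha=\frac{(b-a)^2}{8b}=\frac b{2\kappa},\qquad\gamma=\frac{b^2-a^2}8 .
\end{equation}
If $a=-b$, then $\gamma=0$ and the lemma follows from \eqref{small} and \eqref{gamma}. We now assume $\gamma\ne0$, so that $\sigma>0$.

For $s>0$, the density of $X_T$ under $\dP_s$ is $e^{-\nu sT}q_s$, where
$$q_s(z)=\frac{z^{\nu-1}}{\Gamma(\nu)}\Big(\frac{s}{2(1-e^{-sT})}\Big)^\nu\exp\Big(-\frac{sz}{2(e^{sT}-1)}\Big).$$
For $\lambda<b^2/8$ and $s=\sqrt{b^2-8\lambda}$, the decomposition \eqref{Rdec} with $s$ in place of $a$ yields
\begin{equation}\label{bridge}
q_b(z)\,\dE_b\big[e^{\lambda D_T}\mid X_T=z\big]=q_s(z)\exp\Big(\frac{(z+\delta T)(b-s)^2}{8b}\Big).
\end{equation}
This is the formula of Pitman and Yor \cite{PY}, and it holds for every $z>0$ if we condition by means of bridges. Take $\lambda=\pm(z+\delta T)^{-1/2}$ and note that $|b-s|\le8|\lambda|/b$. By Markov's inequality, for all $z>0$ and $t\ge0$,
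\begin{equation}\label{tail}
q_b(z)\,\dP_b\big(|D_T|\ge t\mid X_T=z\big)\le Cz^{\nu-1}\exp\big(-t/\sqrt{z+\delta T}\big).
\end{equation}

For $u\in\dR$, put $r=u_++\sqrt T$. Then $\dP_b(R_T\le u)=r^\nu e^{-\nu bT}\int_0^\infty f_T(y)\dd y$, where
$$f_T(y)=r^{1-\nu}q_b(ry)\,\dP_b\big(\alpha ry-\gamma D_T\le u\mid X_T=ry\big).$$
We always have $f_T(y)\le Cy^{\nu-1}$. For $y\ge2/\alpha$, the event in $f_T$ implies $|\gamma D_T|\ge\alpha ry/2$. As $ry+\delta T\le r^2(y+\delta)$, \eqref{tail} then gives
$$f_T(y)\le Cy^{\nu-1}\exp\Big(-\frac{\alpha y}{2|\gamma|\sqrt{y+\delta}}\Big).$$
So $f_T$ has an integrable majorant which depends neither on $T$ nor on $u$. This proves \eqref{Rbound}.

It remains to find the pointwise limit of $f_T$ at the level $u_T$. In both cases $r=o(e^{bT})$, hence
$$r^{1-\nu}q_b(ry)\to\frac{(b/2)^\nu y^{\nu-1}}{\Gamma(\nu)}.$$
In case (i), $r\sim u_T$ and $\sqrt{ry+\delta T}=o(r)$. By \eqref{tail}, the conditional probability tends to $1$ if $\alpha y<1$ and to $0$ if $\alpha y>1$. The integral thus tends to $\kappa^\nu/\Gamma(1+\nu)$.

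In case (ii), $r/\sqrt T\to r_0=1+u_+$, where $u$ is now the limit of $u_T/\sqrt T$. Taking $\lambda=\mu/\sqrt T$ in \eqref{bridge}, we find for every real $\mu$
$$\dE_b\big[e^{\mu D_T/\sqrt T}\mid X_T=ry\big]\to\exp(2\delta\mu^2/b^3).$$
Since $4\delta\gamma^2/b^3=\sigma^2$, the conditional probability tends to $\dP(\alpha r_0y\le u+\sigma N)$. By Fubini's theorem, the integral tends to $(\kappa/r_0)^\nu\,\dE[(u+\sigma N)_+^\nu]/\Gamma(1+\nu)$, as required. \qed

\subsection{Proof of Lemma \ref{SIG}}

Let $A\subset H_T$ and $h>-\delta$. We change the measure to $\dP_{\delta+h,b}$ by means of \eqref{ell}. On $H_T$ we have $|\log(X_T/x)|\le C\log T$, and $\dP_{\delta+h,b}(H_T)\le T^Ce^{-(\delta+h)bT/2}$ by \eqref{small}. Therefore
$$
\dP_{\delta,b}(A)\le T^Ce^{-\nu bT}\,\sup_A\,\exp\Big(\frac{h(2\delta-4+h)}8\,\Sigma_T-\frac{hbT}4\Big).
$$
If $\delta<2$, we take $A=H_T$ and $h=4-2\delta$. The supremum equals $e^{-(2-\delta)bT/2}$.

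If $\delta\ge2$, let $p_\pm=(\delta-2)/b\pm\eps$. For $A=H_T\cap\{\Sigma_T\le T/p_+\}$, we take $h=b\eps$. The coefficient of $\Sigma_T$ is positive, and the supremum is at most $\exp(-b^2\eps^2T/(8p_+))$. The event $\{T/\Sigma_T\le p_-\}$ is empty unless $p_->0$. In that case we take $A=H_T\cap\{\Sigma_T\ge T/p_-\}$ and $h=-b\eps$. The coefficient of $\Sigma_T$ is negative, and the supremum is at most $\exp(-b^2\eps^2T/(8p_-))$. \qed

\subsection{Proof of Lemma \ref{DEL}}

We parametrize the pairs $(\delta',a)$ with $a<d$ by
$$t=\frac{b-d}{b-a}\in(0,1),\qquad k=\frac{\delta'-\delta}{b-a},$$
and we set $\omega_T=\big((\delta-2)\Sigma_T-bT-\log(X_T/x)\big)/T$. Expanding \eqref{ell} gives the identity
\begin{equation}\label{id}
\frac{4b^2}{(b-a)^2T}\,\Delta_T(\delta',a)=A_T(t)-\frac{4\delta b^2}{b-d}\,t(1-t)+B_T(t,k),
\end{equation}
where
\begin{align*}
A_T(t)&=\frac b{M_T}\Big(Z_T+\nu b-\frac{bx}{2T}\Big)\Big(1+\frac{2t(M_T-b)}{b-d}\Big),\\
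B_T(t,k)&=\frac{b^2\Sigma_T}{2T}\,k^2-b^2k\Big(3-4t-\frac{t\,\omega_T}{b-d}\Big).
\end{align*}
For $k=0$, \eqref{id} holds on the whole space, with $B_T=0$.

Let $\eps_0>0$. By \eqref{conc} and Lemma \ref{SIG}, after removing a negligible event from $\{X_T\le T^2\}$, we have $X_T\ge1$, $|M_T-b|\le\eps_0$ and, if $\delta\ge2$, $|T/\Sigma_T-(\delta-2)/b|\le\eps_0$. Below, $o(1)$ denotes a quantity which tends to zero as $T\to\infty$ and then $\eps_0\to0$, uniformly in $t$ and on the remaining event. Thus
$$A_T(t)=(Z_T+\nu b)(1+o(1)).$$
Moreover, $\omega_T=o(1)$ if $\delta>2$, while $\omega_T$ is bounded if $\delta=2$.

(a) Choose $t\in(0,1)$ which achieves the maximum in $c_*$ up to $\eps/4$, and $k=(\delta-2)_+(3-4t)/b$. This defines $(\delta_0,a_0)$. If $\delta\le2$, then $\delta_0=\delta$. If $\delta>2$, then $\delta_0>2$, because $(3-4t)(b-a_0)>-(b-d)>-b$. In both cases,
$$B_T(t,k)=-\frac{(\delta-2)_+\,b}2(3-4t)^2+o(1).$$
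If $Z_T\le c_*-\eps$, then $X_T\le T^2$ and the right-hand side of \eqref{id} is at most $-3\eps/4+o(1)$. This proves (a) for $\eps_0$ small enough.

(b) For $\delta\ge2$, minimizing over all real $k$ gives
$$
B_T(t,k)\ge-\frac{b^2T}{2\Sigma_T}\Big(3-4t-\frac{t\,\omega_T}{b-d}\Big)^2=-\frac{(\delta-2)\,b}2(3-4t)^2+o(1).
$$
The right-hand side of \eqref{id} is therefore at least $(Z_T+\nu b)(1+o(1))-(c_*+\nu b)+o(1)$, for all $t$ and $k$. If $Z_T\ge c_*+\eps$, this exceeds $\eps/2$ once $\eps_0$ is small and $T$ is large. Since $b-a>b-d$, we obtain $\Delta_T(\delta',a)\ge\eps(b-d)^2T/(8b^2)$. \qed

\end{document}
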